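# A Short Proof of Near-Oracle Performance in Small-Data, Large-Scale Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Rusmevichientong (2021) study linear programs with many objective coefficients, each known only through an imprecise estimate. Their main theorem shows that a shrinkage policy tuned by a Stein-type correction performs nearly as well as the best shrinkage policy in hindsight. We give a short, self-contained proof of this theorem with its full tail bound. The proof combines a vertex argument and a one-dimensional exponential-moment estimate with a union bound. It uses neither convergence of dual solutions nor empirical process theory. It also removes every regularity condition on the linear program, and it improves the guaranteed rate under Gaussian noise from $n^{-1/3}$ to $(\log n/n)^{2/5}$.

*Key words:* Data-driven optimization. Stein correction. Sample compression.

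## 1. Introduction

An optimizer favors the coefficients that happen to be overestimated. An advertiser who ranks thousands of keywords from a few clicks each, for example, will find that the selected keywords earn less than the data promised. Adding more keywords does not remove this bias, so candidate policies cannot be compared by their in-sample values alone.

Gupta and Rusmevichientong (2021), henceforth GR, address this issue for the problem

$$
\max_{x\in\mathcal X}\ \frac1n\mu^\top x,\qquad
\mathcal X=\Big\{x\in[0,1]^n:\ \frac1n\sum_{j=1}^nA_jx_j\le b\Big\}.
$$

Here $A_1,\dots,A_n,b\in\mathbb R^m$ are known, and $\mu$ is observed only through a noisy estimate $\hat\mu$. GR's Bayes-Inspired policies shrink $\hat\mu$ and then optimize, with the amount of shrinkage chosen to maximize a bias-corrected in-sample value. Their main result (GR, Theorem 4.3) bounds the loss of this choice relative to an oracle that tunes the shrinkage knowing $\mu$.

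The difficulty is that the optimal dual solution depends on all of the data and couples the coordinates of the policy. GR show that this dual solution stays close to a deterministic one. We show that there is no need to locate it. The bias correction is accurate for all dual vectors simultaneously, optimal or not, and verifying this involves only finitely many candidates.

**Our Contributions and Main Results:** We prove GR's theorem with explicit constants and fewer hypotheses (Theorem 3.1). It follows from a sharper bound (Theorem 3.2), whose proof has two lemmas.

The original argument splits the error into six terms and uses eleven auxiliary lemmas, an approximate Stein lemma, and maximal inequalities from Pollard (1990). It bounds the dual solutions, proves that an averaged dual is strongly convex, computes pseudo-dimensions, and establishes uniform dual convergence by peeling. None of these steps appears here. Besides elementary probability, we use two textbook facts: strong duality for linear programs, and the existence of an extreme point in a nonempty polyhedron that contains no line (Bertsimas and Tsitsiklis 1997, Theorems 4.4 and 2.6).

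**Relationship to Prior Work:** The model, the policy, and the bias correction are GR's, and the correction rests on the identity of Stein (1981). We also follow GR in writing the policy as a threshold rule. Treating $\lambda$ and $\tau\lambda$ as separate linear parameters comes from their pseudo-dimension calculation (GR, Lemma D.1). We rederive what we need and invoke none of their lemmas.

We know of no other proof of the theorem. Gupta et al. (2024) analyze a different correction for broader policy classes. For problems coupled by constraints, they obtain an error of order $n^{-1/4}$ up to logarithms, again by approximating the dual solution. Chen et al. (2025) study kernel-smoothed Stein estimators, mainly for separable threshold rules. Up to logarithms, they obtain accuracy $n^{-2/5}$ with a Gaussian kernel and $n^{-1/2}$ with the sinc kernel. The exponent $2/5$ is thus the familiar one for second-order kernels. We establish it for GR's procedure under coupling constraints.

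Our proof borrows two further ideas. Union bounds over all dual prices are used in online linear programming by Devanur and Hayes (2009) and Agrawal et al. (2014). There, the columns are fixed and only their order is random, so the list of distinct prices is deterministic. Our list depends on the noise. We handle this dependence by the conditioning argument of sample compression (Littlestone and Warmuth 1986, Floyd and Warmuth 1995, Graepel et al. 2005), using the classical device of representing a cell of a hyperplane arrangement by a vertex. Our contribution is to show that these devices, with a Bernstein-type moment estimate, suffice for the whole theorem.

## 2. Formulation and the Bias-Corrected Policy

Throughout, $m\ge1$, the set $\mathcal X$ is nonempty, and $\phi$ is the standard normal density.

**Assumption 2.1 (Independent Sub-Gaussian Errors)** *The estimates have known precisions $\nu_j\ge\nu_{\min}>0$. The standardized errors $\zeta_j=\sqrt{\nu_j}(\hat\mu_j-\mu_j)$ are independent, with mean zero, variance one, and densities $\phi_j$. For some $\sigma>0$, they satisfy $\mathbb E e^{t\zeta_j}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.*

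Expanding the last inequality at $t=0$, and evaluating it at $t=\pm1/\sigma$, gives

$$
\sigma\ge1,\qquad \mathbb E e^{|\zeta_j|/\sigma}\le2\sqrt e<4. \tag{2.1}
$$

Let $\mathsf{TV}_j=\frac12\|\phi_j-\phi\|_1$ and $\mathsf{TV}=\frac1n\sum_j\mathsf{TV}_j\in[0,1]$. We read $\mathsf{TV}\log(e/\mathsf{TV})$ as zero when $\mathsf{TV}=0$.

For a shrinkage level $\tau\ge0$, set

$$
\rho_j(\tau)=\frac{\nu_{\min}+\tau}{\nu_{\min}}\cdot\frac{\nu_j}{\nu_j+\tau}.
$$

The Bayes-Inspired policy and its dual solution are

$$
x(\tau)\in\arg\max_{x\in\mathcal X}\frac1n\sum_{j=1}^n\rho_j(\tau)\hat\mu_jx_j,
\qquad
\lambda(\tau)\in\arg\min_{\lambda\ge0}\ b^\top\lambda+\frac1n\sum_{j=1}^n\big(\rho_j(\tau)\hat\mu_j-A_j^\top\lambda\big)^+ .
$$

For a bandwidth $0<h<1$, GR's bias correction is

$$
B(\tau)=\frac1n\sum_{j=1}^n\frac1{2h\sqrt{\nu_j}}\,
\mathbb I\Big(\big|\rho_j(\tau)\hat\mu_j-A_j^\top\lambda(\tau)\big|\le\frac{\rho_j(\tau)h}{\sqrt{\nu_j}}\Big).
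$$

The data-driven and oracle shrinkage levels are

$$
\hat\tau\in\arg\max_{\tau\ge0}\ \frac1n\hat\mu^\top x(\tau)-B(\tau),
\qquad
\tau^{\mathsf{OR}}\in\arg\max_{\tau\ge0}\ \frac1n\mu^\top x(\tau).
$$

As GR's statement presupposes, we take these two maxima to be attained and all selections to be measurable. Ties may otherwise be broken in any way. Define

$$
\mathrm{Gap}=\frac1n\mu^\top\big(x(\tau^{\mathsf{OR}})-x(\hat\tau)\big),
\qquad
\Delta=\sup_{\tau\ge0}\Big|\frac1n(\hat\mu-\mu)^\top x(\tau)-B(\tau)\Big|.
$$

The objectives defining $\hat\tau$ and $\tau^{\mathsf{OR}}$ differ by at most $\Delta$ at every $\tau$, so

$$
0\le\mathrm{Gap}\le2\Delta. \tag{2.2}
$$

## 3. Near-Oracle Performance over Polyhedral Feasible Regions

### 3.1. Performance in the Small-Data, Large-Scale Regime

We first state GR's result, keeping the form of their bound.

**Theorem 3.1 (Finite-Dimension Bound; GR, Theorem 4.3)** *Under Assumption 2.1, there are constants $C_1,C_2>0$, depending only on $\sigma$ and $\nu_{\min}$, with the following property. For all $\delta,h\in(0,1)$,*

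$$
0\le\mathrm{Gap}\le2C_1\Big(\frac{\mathsf{TV}\log(e/\mathsf{TV})}{h}+\frac\delta h+h^2\Big)+2R,
$$

*where the random variable $R$ satisfies, for every $\epsilon>0$,*

$$
\mathbb P\{R>6\epsilon\}\le130\left[
\exp\Big(\frac{-C_2\delta\sqrt n}{\sqrt m\log(m+1)}\Big)
\log\Big(1+\frac{\sqrt m\log(m+1)}{C_2\delta\sqrt n}\Big)
+\exp\Big(\frac{-C_2\epsilon h\sqrt n}{\log(m+1)}\Big)\right]. \tag{3.1}
$$

GR impose several further conditions that Theorem 3.1 does not need:

- strict feasibility of $\mathcal X$;
- a positive lower bound on the eigenvalues of $\frac1n\sum_jA_jA_j^\top$;
- upper bounds on $|\mu_j|$, $\|A_j\|_\infty$, and $\nu_j$;
- upper and local lower bounds on the densities $\phi_j$;
- a lower bound on $\epsilon$.

Theorem 3.1 follows by elementary inequalities from the next bound, in which $\delta$ plays no role.

**Theorem 3.2 (Uniform Accuracy of the Bias Correction)** *Suppose Assumption 2.1 holds, and let $L=8m+2m\log\max\{1,n/m\}$. For every $h\in(0,1)$ and $u>0$, on an event of probability at least $1-e^{-u}$,*

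$$
\Delta\le\frac{\sigma}{\sqrt{\nu_{\min}}}\Bigg(
\underbrace{\frac{3\,\mathsf{TV}}h}_{\text{Non-Normality}}
+\underbrace{8\sigma^2h^2}_{\text{Smoothing}}
+\underbrace{6\sqrt{\frac{L+u}{nh}}+\frac{L+u}{nh}}_{\text{Fluctuations}}\Bigg).
$$

**Corollary 3.3 (Almost Sure Convergence and Its Rate)** *Consider a sequence of instances satisfying Assumption 2.1, with Gaussian errors, a common $\nu_{\min}$, and $m_n$ constraints.*

*i) If $h_n\to0$ and $m_n\log n/(nh_n)\to0$, then $\mathrm{Gap}\to0$ almost surely.*

*ii) If $m_n\log n=o(n)$ and $h_n=(m_n\log n/n)^{1/5}$ for large $n$, then $\mathrm{Gap}=O\big((m_n\log n/n)^{2/5}\big)$ almost surely.*

For fixed $m$, GR's Corollary 4.4 requires $h_n\sqrt n\to\infty$, and their optimized rate is $O_p(n^{-1/3})$.

### 3.2. Proof Outline for Theorems 3.1 and 3.2

The complete proofs are in Appendix A. They rest on three ideas.

**1) Freeing the Thresholds.** The policy selects item $j$ when $\zeta_j$ exceeds a threshold $s_j$. Whatever $\tau$ and $\lambda$ are, the vector $s$ lies in one deterministic affine space of dimension at most $2m$. We use nothing else about its location.

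**2) Moving to a Vertex (Lemma A.1).** The $j$th error term changes only when $s_j$ reaches $\zeta_j-h$, $\zeta_j$, or $\zeta_j+h$. We move $s$ to a vertex of the region where no such point is crossed. The vertex is determined by at most $2m$ observations, and the error terms of all other observations are unchanged. Given the determining observations, those terms are independent.

**3) A One-Dimensional Estimate (Lemma A.2).** At every fixed threshold, an error term has a small mean and a controlled exponential moment. A union bound over the vertices then gives Theorem 3.2.

The union bound costs a factor $\log(n/m)$, which is absent from (3.1). We can afford it because an indicator in $B$ is rarely nonzero, so the leading fluctuation scales as $h^{-1/2}$, whereas (3.1) allows $h^{-1}$. The logarithm is then absorbed by $\delta/h+h^2$. This is why no chaining is needed.

## 4. Conclusion and Future Directions

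The accuracy of GR's correction comes from the low dimension of the space of thresholds, and does not depend on stability of the linear program. The guarantee therefore also covers redundant constraints and equality constraints (written as pairs of inequalities).

We have not reproved GR's companion result for regularized policies (their Theorem 5.2). Those policies are not piecewise constant in the thresholds, and their $n^{-1/2}$ rate leaves no room for a logarithm. An equally elementary proof in that setting would be of interest.

## Appendix A: Proofs of the Results in Section 3

Section A.1 proves Theorem 3.2 using the two lemmas of Section A.2. Section A.3 deduces Theorem 3.1 and the corollary.

### A.1. Proof of Theorem 3.2

**Freeing the thresholds.** Fix $\tau$, suppress it from the notation, and let $c_j=\rho_j\hat\mu_j-A_j^\top\lambda$. By strong duality, the primal and dual optimal values agree:

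$$
0=\lambda^\top\Big(b-\frac1n\sum_jA_jx_j\Big)+\frac1n\sum_j(c_j^+-c_jx_j).
$$

Every term is nonnegative. Hence $x_j=\mathbb I(c_j>0)$ whenever $c_j\ne0$. Moreover,

$$
c_j=\frac{\rho_j}{\sqrt{\nu_j}}(\zeta_j-s_j),
\qquad\text{where}\quad
s_j=\sqrt{\nu_j}\Big(\frac{A_j^\top\lambda}{\rho_j}-\mu_j\Big).
$$

Taking $p=\nu_{\min}\lambda/(\nu_{\min}+\tau)$ and $q=\tau p$ shows that $s$ belongs to

$$
\mathcal S=\Big\{\Big(\sqrt{\nu_j}\,\big(A_j^\top p+A_j^\top q/\nu_j-\mu_j\big)\Big)_{j=1}^n:\ p,q\in\mathbb R^m\Big\}.
$$

This is a deterministic affine subspace of $\mathbb R^n$. It does not depend on $\tau$, and its dimension $d$ is at most $2m$.

Put $\kappa=\sigma/\sqrt{\nu_{\min}}$ and $w_j=\sqrt{\nu_{\min}/\nu_j}\in(0,1]$. Then

$$
\frac1n(\hat\mu-\mu)^\top x-B=\frac{\kappa}{nh}\sum_{j=1}^nw_jY_j,
\qquad
Y_j=\frac1\sigma\Big(h\zeta_jx_j-\frac12\mathbb I(|\zeta_j-s_j|\le h)\Big). \tag{A.1}
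$$

We always have $|Y_j|\le|\zeta_j|/\sigma+\frac12$. If $s_j\ne\zeta_j$, then $Y_j=g(\zeta_j,s_j)$, where

$$
g(z,r)=\frac1\sigma\Big(hz\,\mathbb I(z>r)-\frac12\mathbb I(|z-r|\le h)\Big).
$$

**Moving to a vertex.** Call $J\subseteq\{1,\dots,n\}$ a *basis* if the coordinate projection $\mathcal S\to\mathbb R^J$ is a bijection. Bases are deterministic and have $d$ elements. (If $d=0$, the only basis is empty.) For a basis $J$ and $a\in\{-h,0,h\}^J$, let $v^{J,a}$ be the point of $\mathcal S$ with

$$
v^{J,a}_j=\zeta_j+a_j\qquad\text{for all } j\in J.
$$

This point is an affine function of $\zeta_J=(\zeta_j)_{j\in J}$ alone.

By Lemma A.1, almost surely, every $\tau$ admits a pair $(J,a)$ such that $Y_j=g(\zeta_j,v_j^{J,a})$ for all $j\notin J$. Thus (A.1) gives

$$
\Delta\le\frac\kappa{nh}\max_{J,a,\pm}M_{J,a,\pm},
\qquad
M_{J,a,\pm}=\sum_{j\in J}\Big(\frac{|\zeta_j|}\sigma+\frac12\Big)\pm\sum_{j\notin J}w_j\,g(\zeta_j,v_j^{J,a}). \tag{A.2}
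$$

**The union bound.** Fix $(J,a,\pm)$ and $t\in(0,1]$. Conditionally on $\zeta_J$, the point $v^{J,a}$ is constant, while the remaining $\zeta_j$ are independent with their original laws. Apply Lemma A.2 to each of them with parameter $\pm tw_j$, and then integrate over $\zeta_J$. By (2.1), each $j\in J$ contributes a factor of at most $4\sqrt e<7$. Therefore

$$
\mathbb E e^{tM_{J,a,\pm}}\le7^d\exp\big(nt(8\sigma^2h^3+3\,\mathsf{TV})+9nht^2\big).
$$

There are at most $2\cdot3^d\binom nd$ triples $(J,a,\pm)$. With $\alpha=\min\{1,m/n\}$, we have

$$
\binom nd\alpha^{2m}\le\binom nd\alpha^d\le(1+\alpha)^n\le e^m .
$$

Since $2\cdot21^2e<e^8$, it follows that $2\cdot21^d\binom nd\le e^{8m}\alpha^{-2m}=e^L$. Markov's inequality and a union bound now show that, with probability at least $1-e^{-u}$,

$$
\frac1{nh}\max_{J,a,\pm}M_{J,a,\pm}\le8\sigma^2h^2+\frac{3\,\mathsf{TV}}h+9t+\frac yt,
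\qquad\text{where}\quad y=\frac{L+u}{nh}.
$$

The choice $t=\min\{1,\sqrt y/3\}$ gives $9t+y/t\le6\sqrt y+y$. Substituting into (A.2) completes the proof. □

### A.2. Auxiliary Lemmas for Theorem 3.2

**Lemma A.1 (Reduction to Vertices)** *Almost surely, for every $s\in\mathcal S$ there are a basis $J$ and a vector $a\in\{-h,0,h\}^J$ such that*

$$
s_j\ne\zeta_j\quad\text{and}\quad g(\zeta_j,s_j)=g(\zeta_j,v_j^{J,a})\qquad\text{for all }j\notin J.
$$

*Proof:* Let $K_j=\{\zeta_j-h,\zeta_j,\zeta_j+h\}$. The function $g(\zeta_j,\cdot)$ is constant on each of the four open intervals that make up $\mathbb R\setminus K_j$.

For $j\notin J$, the variable $\zeta_j$ has a density and is independent of $v^{J,a}$. There are finitely many pairs $(J,a)$, so almost surely

$$
v_j^{J,a}\notin K_j\qquad\text{for all }(J,a)\text{ and all }j\notin J. \tag{A.3}
$$

Fix such an outcome and any $s\in\mathcal S$. If $s_j\in K_j$, let $I_j=\{s_j\}$. Otherwise, let $I_j$ be the closure of the interval of $\mathbb R\setminus K_j$ that contains $s_j$. The polyhedron $Q=\mathcal S\cap\prod_jI_j$ contains $s$. It contains no line, because no $I_j$ is all of $\mathbb R$. Hence it has an extreme point $v$.

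Let $T=\{j:v_j\in K_j\}$. For $j\notin T$, the coordinate $v_j$ is interior to $I_j$. If a nonzero direction $\xi$ of $\mathcal S$ vanished on $T$, then $v\pm\varepsilon\xi\in Q$ for small $\varepsilon>0$, contradicting extremality. So the projection $\mathcal S\to\mathbb R^T$ is injective, and $T$ contains a basis $J$. By the definition of $T$, we have $v=v^{J,a}$ for some $a$.

Now let $j\notin J$. By (A.3), $v_j\in I_j\setminus K_j$, which rules out the case $s_j\in K_j$. Thus $s_j$ and $v_j$ lie in the same open interval of $\mathbb R\setminus K_j$, and both claims follow. □

**Lemma A.2 (Exponential Moment at a Fixed Threshold)** *For every $j$, every $r\in\mathbb R$, and every $t\in[-1,1]$,*

$$
\log\mathbb E e^{t\,g(\zeta_j,r)}\le|t|\,(8\sigma^2h^3+3\,\mathsf{TV}_j)+9ht^2 .
$$

*Proof:* Write $G=g(\zeta_j,r)$. Since $|t|^k\le t^2$ for $k\ge2$, the exponential series gives

$$
\mathbb E e^{tG}\le1+|t|\,|\mathbb EG|+t^2\,\mathbb E\big[e^{|G|}-1\big]. \tag{A.4}
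$$

We first bound the mean. The identity $\int_r^\infty z\phi(z)\,dz=\phi(r)$ and Taylor's theorem, with $\|\phi''\|_\infty\le1\le\sigma$, give

$$
\Big|\int g(z,r)\phi(z)\,dz\Big|=\frac1{2\sigma}\Big|\int_{-h}^h\big(\phi(r)-\phi(r+z)\big)\,dz\Big|\le\frac{h^3}6 .
$$

To pass from $\phi$ to $\phi_j$, we use the inequalities $y\le\frac12+y^3$ and $y^3\le\frac32e^y$, valid for $y\ge0$. The first gives $|g(z,r)|\le1+h^3|z|^3/\sigma$. The second, with (2.1), gives $\mathbb E|\zeta_j|^3\le6\sigma^3$. Also, $\int|z|^3\phi(z)\,dz=\sqrt{8/\pi}<1.6$. Hence

$$
|\mathbb EG|\le\frac{h^3}6+\|\phi_j-\phi\|_1+\frac{h^3}\sigma(6\sigma^3+1.6)\le8\sigma^2h^3+2\,\mathsf{TV}_j .
$$

For the last term of (A.4), let $W=\mathbb I(|\zeta_j-r|\le h)$. Since $\phi\le\frac12$, we have $\mathbb EW\le h+\mathsf{TV}_j$. Moreover, $|G|\le h|\zeta_j|/\sigma+W/2$, and $e^{hy}\le1+he^y$ by convexity. Therefore

$$
e^{|G|}\le\big(1+he^{|\zeta_j|/\sigma}\big)(1+W)\le1+W+2he^{|\zeta_j|/\sigma}.
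$$

By (2.1), $\mathbb E[e^{|G|}-1]\le9h+\mathsf{TV}_j$. Substitute both estimates into (A.4), and use $t^2\,\mathsf{TV}_j\le|t|\,\mathsf{TV}_j$ and $\log(1+y)\le y$. □

### A.3. Proofs of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1:* With $\kappa=\sigma/\sqrt{\nu_{\min}}$, take $C_1=36\sigma^2\kappa$, $C_2=(\log2)\min\{1,1/\kappa\}$, and

$$
R=\left(\frac{\mathrm{Gap}}2-C_1\Big(\frac{\mathsf{TV}\log(e/\mathsf{TV})}h+\frac\delta h+h^2\Big)\right)^{+}.
$$

Only (3.1) needs proof. Let $\eta=\sqrt{m/n}$. If $\delta\le\eta$, then $C_2\delta\sqrt n/(\sqrt m\log(m+1))\le1$. The right side of (3.1) is then at least $130(\log2)/e>1$, so the bound holds.

Suppose instead that $\eta<\delta<1$. Since $1+\log y\le y$,

$$
\frac Ln=\eta^2\big(8+12\log\eta^{-1/3}\big)\le12\eta^{5/3}\le12\delta^{5/3}.
$$

A weighted geometric mean of two positive numbers is at most their sum, so

$$
6\sqrt{\frac L{nh}}+\frac L{nh}\le21\Big(\frac\delta h\Big)^{5/6}(h^2)^{1/6}+\frac{12\delta}h\le\frac{33\delta}h+21h^2 .
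$$

Because $h<1$, $6\sqrt u\le3+3u$, and $1/\sqrt n<\delta$, we also have

$$
6\sqrt{\frac u{nh}}+\frac u{nh}\le\frac{3+4u}{h\sqrt n}\le\frac{3\delta}h+\frac{4u}{h\sqrt n}.
$$

Combine these estimates with (2.2), Theorem 3.2, and $\sqrt{L+u}\le\sqrt L+\sqrt u$. With probability at least $1-e^{-u}$,

$$
\frac{\mathrm{Gap}}2\le\kappa\Big(\frac{3\,\mathsf{TV}}h+\frac{36\delta}h+(8\sigma^2+21)h^2\Big)+\frac{4\kappa u}{h\sqrt n}.
$$

As $\sigma\ge1$ and $\mathsf{TV}\le\mathsf{TV}\log(e/\mathsf{TV})$, this implies $R\le4\kappa u/(h\sqrt n)$. Taking $u=\epsilon h\sqrt n/\kappa$ yields

$$
\mathbb P\{R>6\epsilon\}\le e^{-\epsilon h\sqrt n/\kappa}\le\exp\Big(\frac{-C_2\epsilon h\sqrt n}{\log(m+1)}\Big),
$$

which proves (3.1). □

*Proof of Corollary 3.3:* Apply Theorem 3.2 with $\sigma=1$, $\mathsf{TV}=0$, and $u=2\log n$, so that $L+u=O(m_n\log n)$. Let $y_n=m_n\log n/(nh_n)$. The failure probabilities $n^{-2}$ are summable. By (2.2) and the Borel–Cantelli lemma,

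$$
\mathrm{Gap}=O\big(h_n^2+\sqrt{y_n}+y_n\big)\qquad\text{almost surely.}
$$

This proves i). For the bandwidth in ii), we have $y_n=h_n^4$, so the right side is $O(h_n^2)$. □
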